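# Hardness of the Partition Problem in Logarithmic Time Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational problem at each node of a logarithmic time multiclass tree: find a linear classifier that splits the classes purely and evenly. Choromanska and Langford score a split by an objective $J\in[0,1]$ and show that splits with $J$ bounded away from zero can be boosted. We prove that no efficient algorithm can supply such splits in general. For every $\varepsilon>0$ it is NP-hard to reach $J>\varepsilon$, even when an error-free tree of depth $\log_2k$ has $J=1$ at every node and an error-free one-against-all classifier is given. Under the Exponential Time Hypothesis, even $J\ge d^{-o(1)}$ is out of reach in dimension $d$. On the algorithmic side, whenever a split with $J=1$ exists we find one with $J=\Omega(1/\sqrt{\min(d,s)})$, where $s$ is the largest class size. For constant $s$ the two bounds agree up to an absolute constant factor.

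## 1 Introduction

The subject of this paper is the cost of finding one good node of a multiclass tree. A tree predicts among $k$ classes in time $O(\log k)$ if each node sends about half of the classes each way and cuts few of them. The learner is not told which classes belong together. Choromanska and Langford [1] call this the *partition problem*.

Their boosting theorem assumes that each node has a classifier with $J\ge2\gamma$, and its bound on the number of nodes is exponential in $1/\gamma^2$. They observe that $J$ is difficult to optimize, ask whether some purity criterion suits gradient descent, and use a heuristic with linear nodes, the LOMtree, in their experiments. The natural improvement would be an efficient node learner that attains a constant $\gamma$ whenever very good linear splits exist. For two classes this is easy, since linear programming finds a perfect split if there is one.

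We show that for many classes this improvement is impossible unless P = NP. The lower bound covers every polynomial time method, online or batch, whatever criterion it optimizes. It holds for noiseless data that one-against-all classifies perfectly and that satisfy the weak hypothesis assumption with $\gamma=1/8$. Section 2 presents this result.

How much can be guaranteed? Section 3 gives an algorithm that reaches $J=\Omega(1/\sqrt{\min(d,s)})$. With a constant number $s$ of examples per class, the best guarantee is therefore $\Theta(1/\sqrt s)$. This is also the order of the score obtained by routing each example with a coin flip.

To our knowledge, the hardness gap between $1$ and $\varepsilon$, its almost polynomial version, and the approximation guarantee are new. The reduction is self-contained and does not use the PCP theorem.

### 1.1 Prior Work

Later analyses of the LOMtree [2] and the Recall Tree [3] refine the boosting statement but also assume a weak learner at the nodes. Daniely, Sabato and Shalev-Shwartz [4] show that a random partition of the labels is usually far from linearly separable when $k\gg d$. We allow the best partition. The hardness of learning noisy halfspaces [5, 6] concerns known binary labels, where the noiseless case is easy.

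The closest results concern pairs of points, which for us are classes of size two. Khanna, Padaki and Waingarten [7, Theorem 2] prove it NP-hard to distinguish two cases: some balanced halfspace cuts no pair, or every halfspace of balance at least $\beta$ cuts a $c\beta$ fraction of the pairs, for a constant $c>0$. Corollary 1 raises this fraction to $2\beta(1-\beta)-\varepsilon$, the rate of random routing.

For learning from label proportions, Saket [8] proves a gap of $1$ versus $1/2+\varepsilon$ on bags of two points. Negating one point of a mixed bag gives a pair that belongs on one side, so for homogeneous halfspaces his theorem is close to our case $s=2$. Theorem 2 shows that pairs cannot give hardness for values of $J$ tending to zero. Our algorithm starts from Saket's semidefinite relaxation. We add a treatment of balance and an analysis for classes of any size.

The reduction borrows several tools. Encoding constraints by restricting the weights to a subspace is known as folding [9], and PCP-free hardness for sparse vectors in real subspaces appears in [10]. Recovering a sparse vector from its power sums is Prony's method. We also recall power sums of one-hot tables and Hankel matrices being used, in characteristic two, in a hardness proof for the closest vector problem [11]. Our argument works over the reals and reads a satisfying assignment from the derivative of a root of the Prony polynomial.

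## 2 Framework and theoretical analysis

In this section we define the problem, state the lower bound, and outline the reduction.

### 2.1 Setting

A data set is a finite multiset of examples $(x,y)\in\mathbb Q^d\times\{1,\dots,k\}$ with the uniform distribution. Its length in bits is $N$. A linear classifier $h$ outputs $1$ if $\langle\omega,x\rangle+\theta>0$ and $-1$ otherwise.

Let $\pi_i$ be the frequency of class $i$, let $P_i=P(h=1\mid i)$, and let $\beta=P(h=1)$. The objective of [1] is

$$J(h)=2\sum_i\pi_i|P_i-\beta|=\sum_i\pi_i\,\big|\mathbb E[h\mid i]-\mathbb E[h]\big|.$$

A split is *perfect* if it cuts no class and has $\beta=1/2$. Such a split has $J=1$.

**Definition 1 (Ideal data).** A data set with $k=2^\ell$ equally frequent classes is *ideal* if both of the following hold.

1. Some complete tree of depth $\ell$, with linear nodes and one label per leaf, makes no errors. In particular, all its splits are perfect.
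2. Under every reweighting of the examples, some linear classifier cuts no class and has $J\ge1-\max_i\pi_i$.

The weak hypothesis assumption of [1] asks for $J\ge2\gamma$ and $\min(\beta,1-\beta)\ge\gamma$. It cannot hold on a distribution with a single class, so we read it as applying when no class has more than half of the weight. A split that cuts no class has $J=4\beta(1-\beta)$. Hence ideal data satisfy the assumption with $\gamma=1/8$.

**Definition 2 (Opaque data).** A data set is *$\varepsilon$-opaque* if every linear classifier has $J\le\varepsilon$.

Switching to Shannon entropy does not help on opaque data. The binary entropy $H$ is concave and satisfies $|H(u)-H(v)|\le H(|u-v|)$. The information gain $H(\beta)-\sum_i\pi_iH(P_i)$ of a split is therefore at most $H(J/2)$.

### 2.2 Hardness of finding a partition

The Exponential Time Hypothesis (ETH) [12] states that, for some $\eta>0$, 3SAT on $v$ variables cannot be solved in time $O(2^{\eta v})$.

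**Theorem 1.**

**(a)** *For every $\varepsilon>0$, it is NP-hard to distinguish ideal data sets from $\varepsilon$-opaque ones.*

**(b)** *Under ETH, for every $C\ge1$ there is $c>0$ such that no algorithm with running time $O(N^C)$ distinguishes ideal data sets from $N^{-c}$-opaque ones.*

*Both parts hold for data sets in which each class is separated from all the others by the sign of a designated coordinate.*

Since $J(h)$ is easy to evaluate, a learner that beats these values on ideal data would distinguish the two cases. As $d\le N$, part (b) excludes a polynomial time guarantee of $J\ge d^{-o(1)}$. The same conclusions hold for randomized learners under the randomized forms of the assumptions.

Problems with many classes often have few examples per class. The next result covers this case.

**Corollary 1.** *Fix $s\ge2$ and $\varepsilon>0$. For data sets with exactly $s$ examples per class, it is NP-hard to distinguish those with a perfect linear split from those that are $(s^{-1/2}+\varepsilon)$-opaque. For $s=2$, one may also require in the second case that every linear classifier cuts at least a $2\beta(1-\beta)-\varepsilon$ fraction of the classes.*

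### 2.3 The reduction

A *constraint system* has variables $z_1,\dots,z_m\in\{0,\dots,B-1\}$ and at least one constraint. Each constraint $e$ is a nonempty list $\mathcal C_e$ of distinct allowed assignments to a set of variables, its *scope*. Let $\mathcal C$ be the disjoint union of the lists. For $c\in\mathcal C$, write $c_l$ for the value that $c$ gives to variable $l$.

For a power of two $q\ge2$, put

$$K=q^4,\qquad D=2K(K+1),\qquad M=\binom{m+D}{m}.$$

**Lemma 1.** *A constraint system can be converted, in deterministic time polynomial in $B$, $|\mathcal C|$ and $M$, into a data set with classes of equal size, each separated from the others by the sign of a designated coordinate. The data set is ideal if the system is satisfiable, and $(9/q)$-opaque otherwise.*

Part (a) of Theorem 1 takes $q$ constant, and part (b) takes $m$ constant. The proofs are in the Supplementary material, and we sketch the one for Lemma 1 here.

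The intended weight vector stores $\langle a,z\rangle$ in one-hot form for many integer vectors $a$, with one block for each $a$. Linear equations force the power sums of the blocks to be polynomials in $a$. If many blocks are sparse, their nonzero positions are roots of a polynomial whose coefficients vary smoothly with $a$. The gradient of such a root turns out to be a satisfying assignment. So for an unsatisfiable system, few blocks can be both nonzero and sparse.

Each class picks a block and gives signs to its positions. Its examples weight these positions on widely different random scales. A one-hot block sends the whole class one way. In a block with many large positions, a random position dominates on each example, and the class is split almost evenly.

## 3 The partition algorithm

Append a coordinate $1$ to every example, so that classifiers are homogeneous. If $\omega^*$ cuts no class, then $W=\omega^*\omega^{*\top}$ satisfies $x^\top Wx'\ge0$ whenever $x$ and $x'$ share a class. The constant classifier satisfies this too, so we must also enforce balance. We do so with linear inequalities generated from the current solution, in the round-or-cut style of [13].

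For positive definite $W$, write $|x|_W=(x^\top Wx)^{1/2}$ and

$$\mu_i=\mathbb E\big[x/|x|_W\mid i\big],\qquad u_i=\mu_i/|\mu_i|_W.$$

**Algorithm 1.** Run the ellipsoid method [14] on symmetric matrices. At the current center $W$:

1. If $W$ is not positive definite, or $x^\top Wx'<0$ for two examples of one class, make the corresponding cut and go to the next center.
2. For each class $i$, compute a nonnegative rational combination $p_i$ of its examples with $|p_i-u_i|_W\le1/100$. If the linear inequality
$$\Big|\sum_i\pi_ip_i\Big|_W^2\le\frac9{16}\sum_i\pi_i|p_i|_W^2\tag{1}$$
fails, cut with it and go to the next center.
3. Otherwise stop. Draw $O(\sqrt d)$ vectors $\omega\sim\mathcal N(0,W)$ and return the one with the largest $J$.

**Theorem 2.** *Suppose that the data set has a perfect linear split and at most $s$ examples per class. Algorithm 1 runs in polynomial time and, with probability at least $2/3$, returns a linear classifier with*

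$$J\ge\frac1{64\sqrt{\min(d+1,s)}}.$$

## 4 Conclusion

The existence of excellent linear splits does not make even weak ones computable. Given that a perfect split exists, the best polynomial time guarantee is $\Theta(s^{-1/2})$ for constant class size $s$, unless NP = RP. In terms of dimension, order $d^{-1/2}$ is attainable and $d^{-o(1)}$ is not, under randomized ETH. We have not determined whether the exponent $1/2$ can be lowered.

The lower bound concerns a single linear split, and its examples have very small margins. A stronger guarantee for learning trees must therefore use assumptions on the data, richer nodes, or an analysis that tolerates uninformative splits.

## References

[1] A. Choromanska and J. Langford. Logarithmic time online multiclass prediction. NIPS, 2015. arXiv:1406.1822.

[2] A. Choromanska, K. Choromanski, and M. Bojarski. On the boosting ability of top-down decision tree learning algorithm for multiclass classification. arXiv:1605.05223.

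[3] H. Daumé III, N. Karampatziakis, J. Langford, and P. Mineiro. Logarithmic time one-against-some. arXiv:1606.04988.

[4] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. NIPS, 2012.

[5] V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. FOCS, 2006.

[6] V. Feldman, P. Gopalan, S. Khot, and A. Ponnuswami. New results for learning noisy parities and halfspaces. FOCS, 2006.

[7] S. Khanna, A. Padaki, and E. Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909, 2026.

[8] R. Saket. Learnability of linear thresholds from label proportions. NeurIPS, 2021.

[9] S. Khot and R. Saket. On hardness of learning intersection of two halfspaces. STOC, 2008.

[10] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. FOCS, 2025.

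[11] OpenAI. Ten advances in mathematics and theoretical computer science, chapter on the closest vector problem, 2026. Cited from memory; no result from it is used.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. J. Comput. Syst. Sci., 2001.

[13] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA, 2000.

[14] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

---

# Supplementary Material

In Sections 5–7 we write $\delta=1/q$, and $\|\cdot\|$ is the maximum norm. There, "polynomial" means polynomial in $B$, $|\mathcal C|$ and $M$. Note that $m,q,K,D\le M$.

## 5 From constraints to sparse tables

We first choose the test vectors $a$ by the standard Kronecker substitution. Let $P$ be the least power of two with $P\ge qDM^2$.

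**Lemma 2.** *One can compute in polynomial time $a_1,\dots,a_P\in\{0,\dots,2P-1\}^m$ such that every nonzero real polynomial of degree at most $D$ vanishes at $a_p$ for at most $\delta P$ indices $p$.*

*Proof.* Choose $g_1,\dots,g_m\in\{1,\dots,M^2\}$ so that the $M$ exponent vectors $\alpha$ of degree at most $D$ have distinct values $\langle g,\alpha\rangle$. This can be done greedily. At step $l$, consider pairs of exponent vectors supported on the first $l$ coordinates. A pair that agrees in coordinate $l$ is already separated, and any other pair excludes at most one value of $g_l$.

Take a prime $Q\in(P,2P]$ and let $a_p=(p^{g_1},\dots,p^{g_m})\bmod Q$. Modulo $Q$, the monomials evaluated at $a_p$ are powers of $p$ with distinct exponents, all at most $DM^2$. On any set of more than $DM^2$ indices, the integer evaluation matrix thus has full column rank modulo $Q$. It then has full column rank over $\mathbb R$. Finally, $DM^2\le\delta P$. ∎

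Let $T$ be the least power of two with $T\ge2mPB$. A *table* is a real array $w(p,t,c)$ with $1\le p\le P$, $0\le t<T$ and $c\in\mathcal C$. It has $I=PT|\mathcal C|$ entries. We call $w_p=w(p,\cdot,\cdot)$ a *block* and $w_{p,t}=w(p,t,\cdot)$ a *cell*.

Let $\mathcal W$ be the set of tables for which there are $m$-variate real polynomials $F_{c,j}$ of degree at most $j$, for $c\in\mathcal C$ and $0\le j\le2K$, such that

$$\sum_t t^j\,w(p,t,c)=F_{c,j}(a_p)\quad\text{for all }p,c,j,\tag{2}$$

$$\partial_lF_{c,j}=j\,c_l\,F_{c,j-1}\quad\text{for }j\ge1\text{ and }l\text{ in the scope of }c,\tag{3}$$

$$\sum_{c\in\mathcal C_e}w(p,t,c)\ \text{ does not depend on }e,\quad\text{for all }p,t.\tag{4}$$

Here $0^0=1$. These conditions form a homogeneous integer linear system, of polynomial size, in the entries of $w$ and the coefficients of the $F_{c,j}$. Gaussian elimination gives in polynomial time an integer $I\times I$ matrix $A$ with column space $\mathcal W$.

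**Lemma 3.** *If the constraint system is satisfiable, $\mathcal W$ contains a $0/1$ table with exactly one nonzero cell in each block. If it is unsatisfiable, and $w\in\mathcal W$ has more than $\delta P$ blocks with at most $K$ nonzero cells each, then all of these blocks are zero.*

*Proof.* Given a solution $z$, let $w(p,t,c)=1$ when $t=\langle a_p,z\rangle$ and $c$ agrees with $z$, and let the other entries be zero. Let $F_{c,j}(a)=\langle a,z\rangle^j$ if $c$ agrees with $z$, and let $F_{c,j}=0$ otherwise. Then (2)–(4) hold.

For the second claim, call a block *sparse* if it has at most $K$ nonzero cells. Let $n$ be the largest number of nonzero cells in a sparse block. We assume $n\ge1$ and construct a solution.

*A rank bound.* Let $H(a)$ be the matrix with rows $(c,i)$ for $0\le i<n$, columns $0\le j\le n$, and entries $F_{c,i+j}(a)$. By (2), column $j$ of $H(a_p)$ equals

$$\sum_t t^j\,v_{p,t},\qquad\text{where }v_{p,t}=\big(t^i\,w(p,t,c)\big)_{c,i}.$$

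So $H(a_p)$ has rank at most $n$ at every sparse block. Minors of order $n+1$ have degree at most $(n+1)(2n-1)\le D$, and by Lemma 2 they vanish identically. Thus $H(a)$ has rank at most $n$ for every real $a$.

*The Prony polynomial.* Fix a sparse block $p$ whose set $S$ of nonzero cells has size $n$. The vectors $v_{p,t}$ with $t\in S$ are independent. Indeed, if $\sum_t\lambda_tv_{p,t}=0$, invertibility of the Vandermonde matrix gives $\lambda_tw(p,t,c)=0$ for all $t\in S$ and all $c$, so every $\lambda_t$ is zero. By the same invertibility, the first $n$ columns of $H(a_p)$ are independent.

For $a$ near $a_p$, the last column of $H(a)$ is therefore a unique combination of the others. Its coefficients are smooth in $a$ by Cramer's rule. So there are smooth functions $r_0,\dots,r_n$, with $r_n=1$, such that near $a_p$

$$\sum_{j=0}^n r_j(a)\,F_{c,i+j}(a)=0\qquad\text{for all }c\text{ and }0\le i<n.\tag{5}$$

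Put

$$R(t)=\sum_jr_j(a_p)\,t^j,\qquad R_l(t)=\sum_j(\partial_lr_j)(a_p)\,t^j.$$

At $a_p$, equation (5) says $\sum_{t\in S}R(t)v_{p,t}=0$. Hence $R$ vanishes on $S$. Since $R$ is monic of degree $n$, these roots are simple.

*Differentiating.* Let $l$ be in the scope of $c$. Apply $\partial_l$ to (5) at $a_p$, then use (3) and (2). This gives

$$\sum_{t\in S}w(p,t,c)\Big[t^iR_l(t)+c_l\,\big(t^iR(t)\big)'\Big]=0\qquad(0\le i<n).$$

On $S$ we have $(t^iR(t))'=t^iR'(t)$. Inverting the Vandermonde matrix once more yields

$$w(p,t,c)\,\big[R_l(t)+c_lR'(t)\big]=0\qquad(t\in S).\tag{6}$$

*Decoding.* Fix $t\in S$ and set $z_l=-R_l(t)/R'(t)$. By (6), every $c$ with $w(p,t,c)\ne0$ agrees with $z$ on its scope. Each list $\mathcal C_e$ thus has at most one nonzero entry in this cell. Some list has one, so the common sum in (4) is nonzero. It follows that every list has one. Hence every constraint has an allowed assignment that agrees with $z$, and the system is satisfiable. ∎

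We need a version that tolerates small entries. Let $\Lambda=I\cdot I!\cdot\max(1,\|A\|)^I$, where $\|A\|$ is the largest absolute value of an entry. Then $\log\Lambda$ is polynomial. Call a cell *heavy* if $\|w_{p,t}\|\ge\|w_p\|/\Lambda$.

**Lemma 4.** *If the system is unsatisfiable, every $w\in\mathcal W$ has at most $\delta P$ blocks that are nonzero and have at most $K$ heavy cells.*

*Proof.* Suppose there are more. Let $X$ be the set of coordinates in these blocks, and let $O\subseteq X$ consist of the coordinates outside their heavy cells.

By Lemma 3, any table in $\mathcal W$ that vanishes on $O$ vanishes on $X$. So each row of $A$ indexed by $X$ lies in the span of the rows indexed by $O$. Express it in a basis of at most $I$ such rows. By Cramer's rule, each coefficient is a minor of $A$ divided by a nonzero integer. Consequently

$$\max_X|w|\le\Lambda\max_O|w|,$$

where an empty maximum is $0$. But $\max_X|w|>0$, and the definition of heavy cells gives $\max_O|w|<\max_X|w|/\Lambda$. This is a contradiction. ∎

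## 6 From tables to examples

We use one elementary fact twice.

**Separation of scales.** Let $\alpha_1,\dots,\alpha_r$ be nonzero reals. Let $X_1,\dots,X_r$ be integer random variables such that each difference $X_i-X_j$, $i\ne j$, takes any given value with probability at most $1/n$. For an integer $L\ge1$, a union bound shows that the numbers $|\alpha_i|2^{X_i}$ differ pairwise by factors greater than $2^L$, except with probability at most

$$\binom r2\frac{2L+1}{n}.\tag{7}$$

Set $N_1=10qI^2$ and $\Delta=IN_1+\lceil\log_2\Lambda\rceil$. Let $N_2$ be the least power of two with $N_2\ge q^2\Delta$. Draw the following independently:

- $V$, uniform on $\{1,\dots,N_1\}$;
- a uniform sign $\zeta$;
- a vector $(U_t)_{0\le t<T}$ of pairwise independent variables, each uniform on $\{1,\dots,N_2\}$.

For $U$ we evaluate a random affine function at $T\le N_2$ points of the field with $N_2$ elements. This takes $N_2^2$ equally likely outcomes.

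Number the elements of $\mathcal C$ from $1$ to $|\mathcal C|$ and the table coordinates from $1$ to $I$. Write $\mathbf e$ for standard basis vectors. Let $b\in\{\pm1\}^T$ be a row of the Hadamard matrix of order $T$. For a uniformly random row, $\mathbb E[b_tb_{t'}]=0$ whenever $t\ne t'$. For a pair $(p,b)$ define

$$\xi=\sum_{t,c}b_t\,2^{U_t+cV}\,\mathbf e_{p,t,c}\;+\;\zeta\sum_{\iota=1}^I2^{-\iota V}\,\mathbf e_\iota.\tag{8}$$

Finally, put $L=N_2+IN_1+I$.

**Lemma 5.** *If $w$ is a $0/1$ table whose block $p$ has the single nonzero cell $t(p)$, then $\operatorname{sign}\langle w,\xi\rangle=b_{t(p)}$ always.*

*If the system is unsatisfiable and $0\ne w\in\mathcal W$, then for each $p$ there is an event $G$, determined by $(U,V)$ and of probability at least $1-\delta$, with these properties:*

1. *$|\langle w,\xi\rangle|\le2^L\|w\|$ always, and $|\langle w,\xi\rangle|\ge2^{-L}\|w\|$ on $G$.*
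2. *For uniform $(p,b)$, $\ \mathbb E_{p,b}\big|\mathbb E[\mathbf 1_G\operatorname{sign}\langle w,\xi\rangle\mid p,b]\big|\le3\delta$.*

*Proof.* In the first claim, the first sum of (8) contributes $b_{t(p)}$ times a number that is at least $1$. The second sum contributes less than $1$ in absolute value.

For the second claim, expand $\langle w,\xi\rangle$ according to (8), into at most $2I$ nonzero terms. Their magnitudes do not depend on $b$ or $\zeta$. The difference of two exponents is either a nonzero multiple of $V$, or a function of $V$ plus $\pm U_t$ or $U_t-U_{t'}$ with $t\ne t'$. In each case it takes any value with probability at most $1/N_1$.

Let $G$ be the event that the magnitudes differ pairwise by factors greater than $4$. By (7), $G$ fails with probability at most $10I^2/N_1=\delta$. On $G$ the largest term is more than three times the total magnitude of the others, so it determines the sign. Its magnitude always lies between $2^{-IN_1}\|w\|$ and $2^{N_2+IN_1}\|w\|$. This proves property 1.

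Outcomes in which the largest term comes from the second sum contribute zero to the expected sign, because of $\zeta$. Therefore

$$\mathbb E[\mathbf 1_G\operatorname{sign}\langle w,\xi\rangle\mid p,b]=\sum_tb_t\rho_t.$$

Here $\rho_t$ does not depend on $b$, and $|\rho_t|$ is at most the probability that $G$ holds and the largest term comes from cell $t$ of the first sum. In particular $\sum_t|\rho_t|\le1$. By orthogonality,

$$\mathbb E_b\Big|\sum_tb_t\rho_t\Big|\le\Big(\sum_t\rho_t^2\Big)^{1/2}\le\max_t|\rho_t|^{1/2}.\tag{9}$$

If $w_p=0$, all $\rho_t$ vanish. Suppose now that $w_p\ne0$ has more than $K$ heavy cells. The terms of cell $t$ have magnitude at most $2^{U_t+IN_1}\|w_p\|$. A heavy cell $t'$ has a term of magnitude at least $2^{U_{t'}}\|w_p\|/\Lambda$. So cell $t$ can contain the largest term only if $U_t\ge U_{t'}-\Delta$ for every heavy $t'$.

By Chebyshev's inequality, some heavy $t'$ has $U_{t'}>(1-\delta^2)N_2$, except with probability at most $1/(K\delta^2)=\delta^2$. In that case cell $t$ needs $U_t>(1-2\delta^2)N_2$, an event of probability $2\delta^2$. Hence $|\rho_t|\le3\delta^2$, and (9) is at most $2\delta$.

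By Lemma 4 the remaining blocks form at most a $\delta$ fraction of all blocks. This proves property 2. ∎

## 7 Proof of Lemma 1

**The data set.** A label is a triple $y=(p,b,\sigma)$ with $\sigma\in\{\pm1\}$, so $k=2PT=2^\ell$. Identify the pairs $(p,b)$ with the vectors $u\in\{0,1\}^{\ell-1}$. Let $\chi_1,\dots,\chi_{k/2}$ be all the $\pm1$-valued parity functions of $u$, including the constant one.

An example with label $y$ is generated by drawing $\xi$ as in (8) and an independent $Y$, uniform on $\{1,\dots,N_3\}$, where $N_3=2qk^2(4L+5)$. Its feature vector is the concatenation of the parts

$$x_j=2^{jY}\sigma\chi_j(u)\,A^\top\xi\qquad(1\le j\le k/2)$$

and the scalars

$$x_j=2^{jY}\big(2\cdot\mathbf 1[y=i]-1\big)\qquad(j=k/2+i,\ 1\le i\le k).$$

The data set lists, for each label, all $2N_1N_2^2N_3$ outcomes. The number of examples, the dimension and all exponents are polynomial. The last $k$ coordinates are the designated ones.

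**Satisfiable systems.** Write the table of Lemma 3 as $w=A\omega$. By Lemma 5, the linear classifier $h_j=\operatorname{sign}\langle\omega,x_j\rangle$ is constant on each class, with value

$$h_j=\sigma'\chi_j(u),\qquad\text{where }\sigma'=\sigma\,b_{t(p)}.$$

The map $y\mapsto(u,\sigma')$ is a bijection. So the constant parity and the $\ell-1$ coordinate parities give $\ell$ classifiers whose outputs map the labels bijectively onto $\{\pm1\}^\ell$. Using one of them at each level gives the tree in Definition 1.

Any two distinct labels are separated by at least half of the $h_j$. Indeed, exactly half separate them if their vectors $u$ differ, and all do otherwise. Under any reweighting, $J(h_j)=4\beta(1-\beta)$ is twice the probability that $h_j$ separates two independently drawn labels. The average of $J(h_j)$ over $j$ is thus at least $1-\sum_i\pi_i^2\ge1-\max_i\pi_i$. The data set is ideal.

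**Unsatisfiable systems.** Let $h$ have bias $\theta$ and weights $\omega_j$ on part $j$. Its score is $\sum_{j=0}^{3k/2}2^{jY}Z_j$. The table below gives each $Z_j$ and defines its nominal size $\alpha_j$.

| Index | $Z_j$ | $\alpha_j$ |
|---|---|---|
| $j=0$ | $\theta$ | $\lvert\theta\rvert$ |
| $1\le j\le k/2$ | $\sigma\chi_j(u)\langle A\omega_j,\xi\rangle$ | $\lVert A\omega_j\rVert$ |
| $j=k/2+i$ | $\omega_j(2\cdot\mathbf 1[y=i]-1)$ | $\lvert\omega_j\rvert$ |

We always have $|Z_j|\le2^L\alpha_j$. If all $\alpha_j$ vanish, then $h$ is constant and $J=0$.

Otherwise, by (7), with probability at least $1-\delta$ over $Y$ the nonzero numbers $\alpha_j2^{jY}$ differ pairwise by factors greater than $2^{2L+2}$. Fix such a value of $Y$, and let $j$ index the largest of these numbers. The other terms of the score have total magnitude less than $2^{-L}\alpha_j2^{jY}$. So $h=\operatorname{sign}Z_j$ whenever $|Z_j|\ge2^{-L}\alpha_j$.

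Write $J_Y$ for the objective conditioned on $Y$. There are three cases.

- If $j=0$, then $h$ is constant and $J_Y=0$.
- If $j>k/2$, then $h$ separates one class from the rest, and $J_Y\le4/k\le\delta$.
- If $1\le j\le k/2$, apply Lemma 5 to $w=A\omega_j$. On $G$ we have $h=\operatorname{sign}Z_j$, so $\mathbb E_y|\mathbb E[h\mid y,Y]|\le3\delta+\delta$. Hence $J_Y\le8\delta$.

Since $Y$ is independent of the label, the triangle inequality gives $J(h)\le\mathbb E\,J_Y\le9\delta$. ∎

## 8 Proof of Theorem 1

**(a)** A 3SAT formula is a constraint system with $B=2$. Take a constant power of two $q\ge\max(2,9/\varepsilon)$. Then $D$ is constant and $M$ is polynomial in $m$, so Lemma 1 is a polynomial time reduction.

**(b)** Fix an integer $m$. Divide the $v$ variables of a formula into $m$ groups, padding with dummy variables if needed. Treat each group as one variable with $B=2^{\lceil v/m\rceil}$ values. Each clause becomes a list of at most $B^3$ assignments.

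Take $q=2^{\lceil v/m^2\rceil}$. Then

$$M\le(D+1)^m\le(5q^8)^m\le2^{8v/m+11m}.$$

For large $v$, both the reduction time and $N$ are therefore at most $2^{C_0v/m}$, where $C_0$ is an absolute constant. Put $c=1/(2C_0m)$. For large $v$,

$$9/q\le2^{-v/(2m^2)}\le N^{-c}.$$

So unsatisfiable formulas give $N^{-c}$-opaque data sets, and satisfiable formulas give ideal ones. An algorithm that distinguishes them in time $O(N^C)$ solves 3SAT in time $O(2^{CC_0v/m})$. Choosing $m>CC_0/\eta$ contradicts ETH. ∎

## 9 Proof of Corollary 1

Start from a data set of Theorem 1(a), whose classes have equal sizes. For each old class, make a new class from every ordered $s$-tuple of its examples, with repetition allowed. This takes polynomial time and preserves the distribution of $x$. A perfect split remains perfect.

Suppose the old data set is $\varepsilon$-opaque. Given the old class $i$, the members of a random tuple are independent. The average of $h$ over the tuple thus differs from $\mathbb E[h\mid i]$ by at most $s^{-1/2}$ in expectation. By the triangle inequality, the new objective is at most $s^{-1/2}+\varepsilon$.

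For $s=2$, the fraction of new classes that are cut equals

$$\sum_i2\pi_iP_i(1-P_i)=2\beta(1-\beta)-2\sum_i\pi_i(P_i-\beta)^2\ge2\beta(1-\beta)-\varepsilon.\qquad∎$$

## 10 Proof of Theorem 2

Put $r=\min(d+1,s)$, and write $|\cdot|$ for the Euclidean norm.

**The class means are long.** Let $W$ pass step 1. Change coordinates so that $W$ is the identity, and write $v=x/|x|$ and $\Sigma_i=\mathbb E[vv^\top\mid i]$. The matrix $\Sigma_i$ has trace $1$ and rank at most $r$. Independent draws $v,v'$ from class $i$ satisfy $0\le\langle v,v'\rangle\le1$. Hence

$$\frac1r\le\|\Sigma_i\|_F^2=\mathbb E\langle v,v'\rangle^2\le\mathbb E\langle v,v'\rangle=|\mu_i|^2.\tag{10}$$

In particular $u_i$ is defined. It is a positive combination of the examples of class $i$, and $p_i$ is obtained by approximating the coefficients to polynomially many bits.

**The algorithm reaches step 3.** Return to the original coordinates. After a small shift of its bias, the perfect split has no example on its boundary. The usual bit bounds for linear programs then give a unit vector $\omega^*$, signs $\sigma_i$ with $\sum_i\pi_i\sigma_i=0$, and $\kappa=2^{-\mathrm{poly}(N)}$ such that

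$$\sigma_i\langle\omega^*,x\rangle\ge\kappa|x|$$

for every example $x$ of class $i$. The same inequality holds for nonnegative combinations of these examples.

Let $\mathcal B$ be the Frobenius ball of radius $\kappa^2/200$ around $\omega^*\omega^{*\top}+(\kappa^2/100)\,\mathrm{Id}$. Every $W'\in\mathcal B$ has the form $\omega^*\omega^{*\top}+Z$ with $0\prec Z\preceq(\kappa^2/50)\,\mathrm{Id}$. It therefore passes step 1.

We check that $W'$ also satisfies every inequality (1) that can be generated. Put $\bar p=\sum_i\pi_ip_i$ and $S=\sum_i\pi_i\langle\omega^*,p_i\rangle^2$. Each side of the perfect split has weight $1/2$. Applying Cauchy–Schwarz to the two sides separately gives $\langle\omega^*,\bar p\rangle^2\le S/2$. Also,

$$\bar p^\top Z\bar p\le\frac{\kappa^2}{50}\sum_i\pi_i|p_i|^2\le\frac S{50}.$$

Together these give

$$|\bar p|_{W'}^2\le0.52\,S\le\frac9{16}\sum_i\pi_i|p_i|_{W'}^2.$$

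So no cut removes a point of $\mathcal B$. Start the ellipsoid method from the ball of radius $2$ about the origin, which contains $\mathcal B$. Since $\mathcal B$ has volume at least $2^{-\mathrm{poly}(N)}$, the method makes only polynomially many cuts, with centers of polynomial bit length [14].

When it stops, (1) holds. The vector $\bar u=\sum_i\pi_iu_i$ then satisfies

$$|\bar u|_W\le\tfrac34\cdot1.01+0.01<\tfrac45.\tag{11}$$

**Rounding.** Again use coordinates in which $W$ is the identity. Then $h=\operatorname{sign}\langle g,v\rangle$ for a standard Gaussian vector $g$.

For the analysis, let $g'=\frac12g+\frac{\sqrt3}2g''$, where $g''$ is an independent standard Gaussian. Put $\tau_i=\operatorname{sign}\langle g',u_i\rangle$. Then

$$J(h)\ge\sum_i\pi_i\tau_i\big(\mathbb E[h\mid i]-\mathbb E[h]\big)=\sum_{i,j}\pi_i\pi_j(\tau_i-\tau_j)\,\mathbb E[h\mid i].$$

By Sheppard's formula, the signs of two jointly Gaussian centered variables with correlation $\rho$ have expected product $\frac2\pi\arcsin\rho$. Hence

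$$\mathbb E\,J(h)\ge\frac2\pi\sum_{i,j}\pi_i\pi_j\,\mathbb E\Big[\arcsin\frac{\langle u_i,v\rangle}2-\arcsin\frac{\langle u_j,v\rangle}2\,\Big|\,i\Big].$$

For $|z|\le1/2$ we have $|\arcsin z-z|\le|z|^3/5$. For a unit vector $u$, replacing $\arcsin(\langle u,v\rangle/2)$ by its argument thus changes its mean on class $i$ by at most $u^\top\Sigma_iu/40$. By (10) this is at most $|\mu_i|/40$. Using (11) and then (10),

$$\mathbb E\,J(h)\ge\frac2\pi\sum_i\pi_i|\mu_i|\Big(\frac{1-|\bar u|}2-\frac1{20}\Big)\ge\frac1{10\pi\sqrt r}\ge\frac1{32\sqrt r}.$$

Since $J\le1$, one draw has $J\ge1/(64\sqrt r)$ with probability at least $1/(64\sqrt r)$.

Each score $\langle\omega,x\rangle$ is Gaussian with standard deviation at least $2^{-\mathrm{poly}(N)}$. Sampling $\omega$ to polynomially many bits therefore changes the routing of some example with probability at most $1/(128\sqrt r)$. Each draw still succeeds with probability at least $1/(128\sqrt r)$, so the best of $O(\sqrt d)$ draws succeeds with probability at least $2/3$. ∎
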